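\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Hb}{\hat{\mathbf{H}}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Pib}{\mathbf{\Pi}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
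\newtheorem{Lemma}{Lemma}
\newtheorem{Rmk}{Remark}

\begin{document}
\title{Block-SRHT Embeddings without Flattening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling blocks of rows after a random rotation is a natural way to sketch a regression problem that is spread over many servers. In this work, we give a one-page proof of the subspace embedding theorem of Charalambides, Mahdavifar, Pilanci and Hero for such a sketch, the \textit{block-SRHT}. The proof uses calculus and the inequalities of Jensen and Markov. It needs no flattening lemma and cites no concentration theorem. It shows that $O((d+\log(1/\delta))\log(2d/\delta)/\epsilon^2)$ blocks suffice, for every ambient dimension and block size $\tau$. This implies the original theorem with a constant that depends on $\tau$, as the constant in the original proof does. With an absolute constant the original statement is false, and we show that our bound is of optimal order when enough blocks are available.
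\end{abstract}

% - - - - - - - - - - - - - - -
\section{Introduction}
\label{intro}

The \textit{Subsampled Randomized Hadamard Transform} (SRHT) compresses a least squares problem by mixing its equations and keeping a random sample of them \cite{AC06,DMMS11,Tro11}. Charalambides, Mahdavifar, Pilanci and Hero \cite{CMPH23} brought it to coded computing. There, each server holds a \textit{block} of $\tau$ mixed equations, and the servers that respond determine the sample. Their main approximation result \cite[Theorem 3]{CMPH23} says that this \textit{block-SRHT} embeds a $d$-dimensional subspace of $\R^N$, with error $\epsilon$ and failure probability $\delta$, when the number of sampled blocks is $q=\Theta(q_0)$ for
\begin{equation}
\label{q0}
  q_0 := \frac{d}{\tau}\cdot\frac{\log(Nd/\delta)\,\log(2d/\delta)}{\epsilon^2}.
\end{equation}
A companion result \cite[Theorem 2]{CMPH23} drops the factor $\log(Nd/\delta)$, for $\epsilon\ll1/N$ and under the assumption that all block leverage scores are equal.

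Some care is needed with the constant in $\Theta(\cdot)$. The proof in \cite{CMPH23} absorbs a factor $1+\epsilon\tau/3$ into it, so it depends on $\tau$. Our results cover both ways of reading the statement:
\begin{enumerate}[label=(\Roman*)]
  \item With a constant depending on $\tau$, we prove both theorems \textit{in full}, from one short lemma.
  \item With an absolute constant, both theorems are \textit{false}. We determine the correct order of $q$ for the block-SRHT, and so prove \eqref{q0} wherever it is true (for $\epsilon\leqslant1/2$, $\delta$ below a fixed constant, and at least four blocks).
  \item The factor $1/\tau$ is \textit{recovered} for the row-permuted transform of \cite{CMPH23} with distinct blocks, and for uniformly random rotations.
\end{enumerate}
The simpler proof is (I). It occupies Appendices \ref{app_orth} and \ref{app_srht}, and does not rely on (II) or (III). We do not discuss the security results of \cite{CMPH23}.

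The closest earlier work is that of Tropp \cite{Tro11}, whose analysis of the SRHT is the simplest we know. It bounds the largest leverage score through Ledoux's concentration inequality and a union bound over the rows, and then invokes the matrix Chernoff bound. That bound is in turn derived from the Golden--Thompson inequality or Lieb's concavity theorem \cite{AW02,Tro12}. The proof in \cite{CMPH23} has the same outline, with three flattening lemmas and a variance computation. Cohen, Nelson and Woodruff \cite{CNW16} remove the dependence on $N$ by a moment method, and obtain $O((d+\log(1/(\epsilon\delta)))\log(d/\delta)/\epsilon^2)$ rows for $\tau=1$. Matrix Bernstein inequalities for unbounded summands are also available, \textit{e.g.} through truncation \cite{KZ18}. The ``block SRHT'' of \cite{BBGL22} is a different construction from the one studied here.

Our observation is that the largest score never has to be bounded. In the trace-exponential method of Ahlswede and Winter \cite{AW02}, Jensen's inequality lets an exponential \textit{average} of the scores take the place of their maximum. One use of Markov's inequality then controls this average. The other ingredients are borrowed. The bound on the second derivative of the trace exponential is classical (\textit{cf.} \cite{Nes07}), and a related trace inequality replaces Lieb's theorem in \cite{MJCFT14}. Linearizing a squared norm with a Gaussian vector is a standard device, which we take from \cite{HKZ12}. Our lower bound builds on the coupon collector example of \cite{HMT11} and \cite[Section 3.3]{Tro11}.

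We proceed in the following order. In Section \ref{background} we fix notation and describe the approach. In Section \ref{orth_sec} we state the sampling lemma, and in Section \ref{srht_sec} we apply it to the block-SRHT. Section \ref{opt_sec} treats the dependence on $\tau$, and Section \ref{concl_sec} concludes. Proofs are in the appendices.

% - - - - - - - - - - - - - - -
\section{Block Sketching}
\label{background}

\subsection{Sampling Blocks}

Let $\Ub\in\R^{N\times d}$ be an orthonormal basis for the column-space of a data matrix $\Ab$, with $N\geqslant2$. Fix any partition of $\{1,\ldots,N\}$ into sets $\K_1,\ldots,\K_K$ of size $\tau=N/K$. We write $\Mb_{(j)}$ for the $j^{th}$ row of a matrix $\Mb$, and $\Mb_{(\K_\iota)}$ for the block of rows indexed by $\K_\iota$. Throughout, $\epsilon,\delta\in(0,1)$ and logarithms are natural.

Let $\Pib\in\R^{N\times N}$ be orthonormal, and let $j_1,\ldots,j_q$ be uniform on $\{1,\ldots,K\}$, independent of each other and of $\Pib$. The sketching matrix $\Sb$ of \cite[Algorithm 1]{CMPH23} stacks the blocks $\sqrt{K/q}\cdot\Pib_{(\K_{j_i})}$ for $i=1,\ldots,q$. The block-SRHT is the case $\Pib=\Hb_N\Db$. Here $N$ is a power of two, $\Db$ is diagonal with independent uniform signs, and
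$$ \Hb_N=\frac{1}{\sqrt N}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes\log_2N}. $$

\subsection{The $\ell_2$-subspace embedding Property}

Let $\Eb:=\Ub^T\Sb^T\Sb\Ub-\Ib_d$. The guarantee we seek is
\begin{equation}
\label{se}
  \Pr\big[\|\Eb\|_2\leqslant\epsilon\big]\geqslant1-\delta .
\end{equation}
For $\Vb:=\Pib\Ub$, define the positive semidefinite matrices $\Bb_\iota$ and their traces $\lambda_\iota$ by
$$ \Bb_\iota:=K\cdot\Vb_{(\K_\iota)}^T\Vb_{(\K_\iota)}, \qquad \lambda_\iota:=\tr\Bb_\iota . $$
Thus $\lambda_\iota/K=\|\Vb_{(\K_\iota)}\|_F^2$ is the $\iota^{th}$ \textit{block leverage score}, and the scores are equal exactly when $\lambda_\iota=d$ for all $\iota$. From the definitions,
\begin{equation}
\label{reduction}
  \frac1K\sum_{\iota=1}^K\Bb_\iota=\Ib_d \qquad\text{and}\qquad \Eb=\frac1q\sum_{i=1}^q\Bb_{j_i}-\Ib_d .
\end{equation}

\subsection{Properties of our Approach}

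All we need to know about $\Pib$ is the single number
$$ W:=\frac1K\sum_{\iota=1}^K\lambda_\iota e^{\lambda_\iota/4}. $$
Working with $W$ has three benefits:
\begin{enumerate}[label=(\alph*)]
  \item it is an average, so no union bound is taken and $N$ never enters,
  \item it is convex in the row scores, so the rows of a block may be arbitrarily dependent,
  \item it controls both ends of the spectrum directly, so no variance is computed.
\end{enumerate}

% - - - - - - - - - - - - - - -
\section{Block Subsampled Orthonormal Sketches}
\label{orth_sec}

In this section $\Pib$ is fixed, and only the sampling is random.

\begin{Lemma}
\label{sampling_lem}
Let $\Bb_1,\ldots,\Bb_K\in\R^{d\times d}$ be positive semidefinite, with average $\Ib_d$ and traces $\lambda_\iota$. If $\mu\geqslant4$ and $W\leqslant e^{\mu/4}$, then
$$ \Pr\left[\Big\|\frac1q\sum_{i=1}^q\Bb_{j_i}-\Ib_d\Big\|_2>\epsilon\right]\leqslant2d\cdot\exp\left(-\frac{q\epsilon^2}{4\mu}\right). $$
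\end{Lemma}

\begin{Thm}
\label{flat_thm}
Suppose that every block leverage score of $\Pib\Ub$ is at most $\beta d/K$, where $\beta\geqslant1$. Then \eqref{se} holds for all $q\geqslant16\beta d\log(2d/\delta)/\epsilon^2$.
\end{Thm}

The case $\beta=1$ is \cite[Theorem 2]{CMPH23}, with constant $16\tau$ and without the restriction $\epsilon\ll1/N$.

% - - - - - - - - - - - - - - -
\section{The Block-SRHT}
\label{srht_sec}

For the randomized Hadamard transform, it remains to bound the mean of $W$.

\begin{Lemma}
\label{moment_lem}
For $\Pib=\Hb_N\Db$, we have $\E[W]\leqslant3\cdot2^d$.
\end{Lemma}

\begin{Thm}
\label{srht_thm}
For every $\Ub$ and every partition, the block-SRHT satisfies \eqref{se} whenever
\begin{equation}
\label{our_q}
  q\geqslant\frac{16\,\big(d+\log(6/\delta)\big)\log(4d/\delta)}{\epsilon^2}.
\end{equation}
\end{Thm}

\begin{Cor}[{\cite[Theorem 3]{CMPH23}}]
\label{orig_cor}
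The block-SRHT satisfies \eqref{se} for all $q\geqslant C_0\,q_0$, where
$$ C_0=\frac{100\,\tau}{\min\{d,\log(Nd/\delta)\}}\leqslant145\,\tau . $$
\end{Cor}

In particular, the constant is absolute when $\tau=O(\min\{d,\log(Nd/\delta)\})$. For $\tau=1$, Theorem \ref{srht_thm} also removes the term $\log N$ from the bound of \cite{Tro11}, and the term $\log(1/\epsilon)$ from that of \cite{CNW16}. We have not tried to match the numerical constants of \cite{Tro11}.

% - - - - - - - - - - - - - - -
\section{Optimal Sample Size and the Block Size}
\label{opt_sec}

\subsection{Consecutive Blocks}

Take consecutive blocks $\K_\iota=\{(\iota-1)\tau+1,\ldots,\iota\tau\}$, as in \cite[Algorithm 1]{CMPH23}. Let $d\leqslant K$, and let $\Ub$ have the columns $\eb_a\otimes\eb_1\in\R^K\otimes\R^\tau$ for $a=1,\ldots,d$. Since $\Hb_N=\Hb_K\otimes\Hb_\tau$, the columns of $\Vb$ are
\begin{equation}
\label{example}
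  \pm(\Hb_K\eb_a)\otimes\mathbf{1}_\tau/\sqrt\tau ,
\end{equation}
where $\mathbf{1}_\tau$ is the all-ones vector. For every $\Db$, each block has score exactly $d/K$, and consists of $\tau$ copies of one row. Hence $\Sb\Ub$ has rank at most $q$, and $\|\Eb\|_2\geqslant1$ whenever $q<d$. However, for $\tau=K=d$ and $\epsilon=\delta=1/2$ we have $q_0=O(\log^2d)$. So $\Theta(q_0)$ blocks cannot suffice with an absolute constant.

The factor $1/\tau$ enters the proof of \cite{CMPH23} in the variance computation. There, $\sum_\iota(\Vb_{(\K_\iota)}^T\Vb_{(\K_\iota)})^2$ is replaced by $\sum_j(\Vb_{(j)}^T\Vb_{(j)})^2$, which omits the products of distinct rows within a block. In our example, the first sum is $\tau$ times the second.

The next theorem gives the true order of $q$.

\begin{Thm}
\label{sharp_thm}
There are absolute constants $c,C,\delta_0>0$ for which the following holds. Let $K\geqslant4$, $d\leqslant N$, $\epsilon\leqslant1/2$ and $\delta\leqslant\delta_0$, and set
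$$ \kappa:=\min\{K,\ d+\log(1/\delta)\}, \qquad q^\star:=\kappa\log(\kappa/\delta)/\epsilon^2 . $$
If $q\geqslant Cq^\star$, the block-SRHT satisfies \eqref{se} for every $\Ub$ and every partition. For consecutive blocks, there is a $\Ub$ for which \eqref{se} fails for every $q\leqslant cq^\star$.
\end{Thm}

Consequently, in this range, if $C'q_0$ blocks suffice for all $\Ub$ and all partitions, then $C'q_0>cq^\star$. Our upper bound then proves the same statement with the constant $(C/c)\,C'$.

When $d$ is a power of two and $\log(1/\delta)\leqslant d\leqslant K$, the hard subspace in Theorem \ref{sharp_thm} is that of \eqref{example}, whose scores are equal. Thus Theorem \ref{flat_thm} with $\beta=1$ is also of optimal order, and the factor $1/\tau$ of \cite[Theorem 2]{CMPH23} fails however small $\epsilon$ is.\footnote{To have $\Pib$ uniform on a finite group, use the group of matrices $\Hb_N\Db\Hb_N$ and the basis $\Hb_N\Ub$. This gives the same $\Vb$.}

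\subsection{The Garbled Block-SRHT}

For security, \cite{CMPH23} also proposes $\Pib=\Pb\Hb_N\Db$, with $\Pb$ an independent uniform permutation matrix. In their network, the responding servers hold distinct blocks. In that setting the saving of a factor $\tau$ does occur.

\begin{Cor}
\label{garbled_cor}
Let $\Pib=\Pb\Hb_N\Db$, and let $j_1,\ldots,j_q$ be distinct indices chosen independently of $\Pib$. Then \eqref{se} holds whenever $q\tau$ is at least the right-hand side of \eqref{our_q}. In particular, it holds for $145\,q_0\leqslant q\leqslant K$.
\end{Cor}

\subsection{Uniformly Random Rotations}

We return to sampling with replacement. Another reading of \cite[Theorem 2]{CMPH23} takes $\Pib$ to be uniform on the whole orthogonal group. No assumption on the scores is then needed.

\begin{Prop}
\label{haar_prop}
There is an absolute constant $C$ such that, for Haar distributed $\Pib$, \eqref{se} holds whenever
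$$ q\geqslant C\cdot\frac{d+\log(1/\delta)}{\tau}\cdot\frac{\log(2d/\delta)}{\epsilon^2}. $$
\end{Prop}

For $\log(1/\delta)=O(d)$, this is the sample size of \cite[Theorem 2]{CMPH23} with an absolute constant. Remark \ref{haar_rmk} shows that some restriction on $\delta$ is necessary for that sample size.

% - - - - - - - - - - - - - - -
\section{Concluding Remarks and Future Work}
\label{concl_sec}

We proved the embedding theorem for the block-SRHT by averaging the block leverage scores instead of flattening them. The argument is self-contained, and its bound is of optimal order once $K\geqslant d+\log(1/\delta)$. In the worst case, a block of consecutive rows is worth no more than a single row. The permutation that \cite{CMPH23} introduced for security therefore also improves accuracy.

For $\tau=1$ and fixed $\delta$, a recent preprint \cite{Yan26} removes the factor $\log d$ by applying the randomized Hadamard transform twice. We do not know whether a second round also restores the factor $1/\tau$ for consecutive blocks.

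% - - - - - - - - - - - - - - -
\appendices

\section{Proofs of Section \ref{orth_sec}}
\label{app_orth}

\begin{proof}{[Lemma \ref{sampling_lem}]}
Fix a symmetric $\Mb\in\R^{d\times d}$. Let $\Bb\succeq0$ have trace $\lambda$, so that $\Bb^2\preceq\lambda\Bb$. Put $\Yb=\Mb+s\Bb$ and $f(s)=\tr e^{\Yb}$. The formula $\frac{d}{ds}e^{\Yb}=\int_0^1e^{u\Yb}\Bb e^{(1-u)\Yb}du$ gives $f'(s)=\tr(\Bb e^{\Yb})$. Differentiate again, and write $\Bb$ in an orthonormal eigenbasis of $\Yb$, with eigenvalues $y_a$. By convexity of the exponential,
$$ f''(s)=\sum_{a,b}\Bb_{ab}^2\int_0^1e^{uy_a+(1-u)y_b}\,du\leqslant\sum_{a,b}\Bb_{ab}^2\,\frac{e^{y_a}+e^{y_b}}{2}=\tr(\Bb^2e^{\Yb})\leqslant\lambda f'(s). $$
So $e^{-\lambda s}f'(s)$ is nonincreasing, and for $s$ of either sign
\begin{equation}
\label{one_block}
  s f'(s)\leqslant s\,e^{\lambda s}\,\tr(\Bb e^{\Mb}).
\end{equation}

We now average over the blocks. Let
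$$ F(s)=\frac1K\sum_{\iota=1}^K\tr e^{\Mb+s\Bb_\iota}, \qquad p_\iota=\frac{\tr(\Bb_\iota e^{\Mb})}{K\tr e^{\Mb}}. $$
Then $0\leqslant p_\iota\leqslant\lambda_\iota/K$, and $\sum_\iota p_\iota=1$ because the $\Bb_\iota$ average to $\Ib_d$. For fixed $s\leqslant1/4$, the function $\varphi(y)=s\,y^{4s}$ has derivative $4s^2y^{4s-1}$, so it is nondecreasing and concave on $(0,\infty)$. By \eqref{one_block} and Jensen's inequality,
$$ \frac{sF'(s)}{F(0)}\leqslant\sum_\iota p_\iota\,\varphi(e^{\lambda_\iota/4})\leqslant\varphi\Big(\sum_\iota p_\iota e^{\lambda_\iota/4}\Big)\leqslant\varphi(W)\leqslant s\,e^{\mu s}. $$
That is, $F'(s)/F(0)$ is at most $e^{\mu s}$ for $0<s\leqslant1/4$, and at least $e^{\mu s}$ for $s<0$. Let $|\theta|\leqslant1/\mu$. Integrating from $0$ to $\theta$, and using $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$, we get
$$ F(\theta)\leqslant\Big(1+\frac{e^{\mu\theta}-1}{\mu}\Big)\tr e^{\Mb}\leqslant e^{\theta+\mu\theta^2}\,\tr e^{\Mb}. $$

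Apply this to each draw in turn, with $\Mb$ equal to $\theta$ times the sum of the earlier draws. For $\Zb=\sum_{i=1}^q\Bb_{j_i}$, we obtain
\begin{equation}
\label{mgf}
  \E\big[\tr e^{\theta(\Zb-q\Ib_d)}\big]\leqslant d\cdot e^{q\mu\theta^2}.
\end{equation}
If $\|\Zb-q\Ib_d\|_2>q\epsilon$, the trace in \eqref{mgf} exceeds $e^{q\epsilon^2/(2\mu)}$ for one of the two values $\theta=\pm\epsilon/(2\mu)$. By Markov's inequality, each of these two events has probability at most $d\,e^{-q\epsilon^2/(4\mu)}$.
\end{proof}

\begin{proof}{[Theorem \ref{flat_thm}]}
We have $\lambda_\iota\leqslant\beta d$ and $xe^{x/4}\leqslant e^x$, so $W\leqslant e^{\beta d}$. Apply Lemma \ref{sampling_lem} to \eqref{reduction} with $\mu=4\beta d$.
\end{proof}

\section{Proofs of Section \ref{srht_sec}}
\label{app_srht}

\begin{proof}{[Lemma \ref{moment_lem}]}
Let $\vb_j=\sqrt N\,\Vb_{(j)}^T$. This is a sum of the rows of $\Ub$ with independent uniform signs, so for $\yb\in\R^d$
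$$ \E\big[e^{\langle\vb_j,\yb\rangle}\big]=\prod_{l=1}^N\cosh\big((\Ub\yb)_l\big)\leqslant e^{\|\Ub\yb\|_2^2/2}=e^{\|\yb\|_2^2/2}. $$
Let $\gb\in\R^d$ be an independent standard Gaussian vector. Taking the expectation of $e^{\sqrt3\langle\vb_j,\gb\rangle/2}$ in both orders gives
$$ \E\big[e^{3\|\vb_j\|_2^2/8}\big]=\E\big[e^{\sqrt3\langle\vb_j,\gb\rangle/2}\big]\leqslant\E\big[e^{3\|\gb\|_2^2/8}\big]=2^d . $$
Since $\lambda_\iota=\frac1\tau\sum_{j\in\K_\iota}\|\vb_j\|_2^2$, convexity yields $\E[e^{3\lambda_\iota/8}]\leqslant2^d$. Finally $x\leqslant3e^{x/8}$, so $\E[\lambda_\iota e^{\lambda_\iota/4}]\leqslant3\cdot2^d$ for every $\iota$.
\end{proof}

\begin{proof}{[Theorem \ref{srht_thm}]}
Let $\mu=4(d+\log(6/\delta))$. By Lemma \ref{moment_lem} and Markov's inequality, $W\leqslant6\cdot2^d/\delta\leqslant e^{\mu/4}$ except with probability at most $\delta/2$. For each $\Db$ with this property, Lemma \ref{sampling_lem}, \eqref{reduction} and \eqref{our_q} bound the conditional probability of $\|\Eb\|_2>\epsilon$ by $\delta/2$.
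\end{proof}

\begin{proof}{[Corollary \ref{orig_cor}]}
Let $\Lambda=\log(Nd/\delta)\geqslant\log2$. Then $d+\log(6/\delta)\leqslant d+\log3+\Lambda\leqslant3.1\max\{d,\Lambda\}$, and $\log(4d/\delta)\leqslant2\log(2d/\delta)$. So the right-hand side of \eqref{our_q} is at most $100\max\{d,\Lambda\}\log(2d/\delta)/\epsilon^2=C_0\,q_0$.
\end{proof}

\section{Proofs of Section \ref{opt_sec}}

Nothing in this appendix is used in the proofs above. Let $m_\iota$ be the number of times block $\iota$ is drawn, and let $\zb\in\R^K$ have entries $z_\iota=m_\iota/q-1/K$. Since the $\Bb_\iota$ are positive semidefinite, \eqref{reduction} gives
\begin{equation}
\label{z_id}
  \sum_\iota z_\iota=0, \qquad \Eb=\sum_\iota z_\iota\Bb_\iota, \qquad \|\Eb\|_2\leqslant K\|\zb\|_\infty .
\end{equation}
We use the following published results, in which $g$ is a standard Gaussian variable.
\begin{enumerate}[label=(F\arabic*)]
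  \item \cite{Slu77} If $p\leqslant1/4$ and $h$ is an integer with $qp\leqslant h\leqslant q$, then $\Pr[\mathrm{Bin}(q,p)\geqslant h]\geqslant\Pr\big[g\geqslant(h-qp)/\sqrt{qp(1-p)}\big]$.
  \item \cite{Mal68,JP83} A multinomial vector $(M_1,\ldots,M_k)$ satisfies $\Pr[M_1<h,\ldots,M_n<h]\leqslant\prod_{a=1}^n\Pr[M_a<h]$, for all $h$ and $n\leqslant k$.
  \item \cite{Hoe63,GN10} Let $\Zb$ be the sum of a uniform sample of given size from a finite list of symmetric matrices, and let $\theta\in\R$. Then $\E[\tr e^{\theta\Zb}]$ is no larger for sampling without replacement than for sampling with replacement.
  \item \cite{McD89} Let $X$ be a function of $q$ independent variables, which changes by at most $b$ when any one of them is changed. Then $\Pr[X>\E[X]+u]\leqslant e^{-2u^2/(qb^2)}$ for $u>0$.
  \item \cite[Lemmas 5.2 and 5.4]{Ver12} There is a set $\mathcal{N}$ of at most $9^d$ unit vectors in $\R^d$, such that $\|\Mb\|_2\leqslant2\max_{\xb\in\mathcal{N}}|\xb^T\Mb\xb|$ for all symmetric $\Mb$.
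\end{enumerate}
We also use that $\Pr[g\geqslant x]\geqslant c_1e^{-x^2}$ for all $x\geqslant0$, where $c_1>0$ is an absolute constant.

\begin{proof}{[Theorem \ref{sharp_thm}]}
Write $L=\log(1/\delta)$, and take $\delta_0\leqslant e^{-4}$, so that $L\geqslant4$.

\textit{Upper bound.} If $\kappa=d+L$, use Theorem \ref{srht_thm}. If $\kappa=K$, apply Lemma \ref{sampling_lem} to the $K\times K$ matrices $K\eb_\iota\eb_\iota^T$, with $\mu=4K$. It shows that $K\|\zb\|_\infty\leqslant\epsilon$ with probability at least $1-\delta$, once $q\geqslant16K\log(2K/\delta)/\epsilon^2$. Now use \eqref{z_id}.

\textit{Lower bound.} Let $k$ be the largest power of two not exceeding $\min\{K,\max\{d,L\}\}$, and let $n=\min\{d,k\}$. Then $k\geqslant4$, $k\geqslant\kappa/4$, and either $n=k$ or $k\leqslant L$. In both cases $\kappa\leqslant4nL\leqslant n/\delta$. Let the first $n$ columns of $\Ub$ be
$$ \ub_a=\eb_1\otimes\Hb_k\eb_a\otimes\eb_1\ \in\ \R^{K/k}\otimes\R^k\otimes\R^\tau, \qquad a=1,\ldots,n, $$
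and complete them to $d$ orthonormal columns in any way. The $\ub_a$ are supported on the same $k$ coordinates.

Let $\mathcal{G}$ be the event that $\Db$ maps the span of the $\ub_a$ onto itself. If $n=k$, this span is a coordinate subspace, and $\mathcal{G}$ is certain. Otherwise $k\leqslant L$, and $\mathcal{G}$ occurs when the $k$ relevant signs are all $+1$. Either way, $\Pr[\mathcal{G}]\geqslant2^{-L}\geqslant\delta^{0.7}$.

On $\mathcal{G}$, for each $a\leqslant n$ there is a unit vector $\xb_a$ with
$$ \Vb\xb_a=\Hb_N\ub_a=\sqrt{k/N}\cdot\mathbf{1}_{K/k}\otimes\eb_a\otimes\mathbf{1}_\tau . $$
This vector has squared norm $k/K$ on each block $\iota\equiv a\pmod k$, and vanishes on the others. Hence $\xb_a^T\Eb\xb_a=kM_a/q-1$, where $M_a$ counts the draws with $j_i\equiv a\pmod k$. The vector $(M_1,\ldots,M_k)$ is multinomial with equal probabilities, and is independent of $\Db$. It therefore suffices to show that
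\begin{equation}
\label{multi}
  \Pr\Big[\max_{a\leqslant n}|kM_a/q-1|>\epsilon\Big]>\delta^{0.3} \qquad\text{for all } q\leqslant q^\star/240 .
\end{equation}

If $q<k$, then $\Pr[M_1=0]\geqslant(1-1/k)^{k-1}\geqslant1/e>\delta^{0.3}$. If $q\geqslant k$, let $h=\lfloor(1+\epsilon)q/k\rfloor+1\leqslant q$. By (F1), $\Pr[M_a\geqslant h]\geqslant\Pr[g\geqslant x]$ for $x=\frac{2}{\sqrt3}\big(\epsilon\sqrt{q/k}+1\big)$. Moreover,
$$ x^2\leqslant3+\frac{3\epsilon^2q}{k}\leqslant3+\frac{\log(\kappa/\delta)}{20}\leqslant3+\frac{\log(n/\delta^2)}{20}. $$
Thus $n\Pr[M_a\geqslant h]\geqslant c_1e^{-3}\delta^{0.1}$. By (F2), the probability in \eqref{multi} is at least $1-\exp(-c_1e^{-3}\delta^{0.1})$. This exceeds $\delta^{0.3}$ for all $\delta\leqslant\delta_0$, if $\delta_0$ is small enough.
\end{proof}

\begin{proof}{[Corollary \ref{garbled_cor}]}
The $q$ distinct blocks of $\Pb\Hb_N\Db$ consist of $q\tau$ rows of $\Hb_N\Db$, sampled uniformly without replacement and independently of $\Db$. They are rescaled by $\sqrt{K/q}=\sqrt{N/(q\tau)}$. So $\Sb$ is a sketch with blocks of size one and $q\tau$ draws, made without replacement. By (F3), the bound \eqref{mgf} remains valid for such draws, and so do Lemma \ref{sampling_lem} and Theorem \ref{srht_thm}. The last claim follows from the estimate in the proof of Corollary \ref{orig_cor}.
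\end{proof}

\begin{proof}{[Proposition \ref{haar_prop}]}
Let $t=3d+\log(6/\delta)$, $k=32t/\tau$ and $k'=\min\{k,K\}$. For a suitable $C$, the hypothesis implies $q\geqslant4k\log(288t/\delta)/\epsilon^2$. We first show that, with probability at least $1-2\delta/3$,
\begin{equation}
\label{z_bounds}
  \|\zb\|_2\leqslant\epsilon/\sqrt k \qquad\text{and}\qquad \|\zb\|_\infty\leqslant\epsilon/k' .
\end{equation}
Since $\E[\|\zb\|_2^2]\leqslant1/q$, we have $\E[\|\zb\|_2]\leqslant\epsilon/(2\sqrt k)$. Changing one draw changes $\|\zb\|_2$ by at most $\sqrt2/q$. By (F4), the first bound fails with probability at most $e^{-q\epsilon^2/(4k)}\leqslant\delta/3$.

If $k\leqslant1$, the first bound implies the second. Otherwise, put $w=q\epsilon^2/(4k')\geqslant\log(9k'/\delta)\geqslant1$. The binomial moment generating function gives $\E[e^{\pm\epsilon qz_\iota/2}]\leqslant e^{q\epsilon^2/(4K)}$, so by convexity
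$$ \E\big[\cosh(\epsilon qz_\iota/2)-1\big]\leqslant e^{wk'/K}-1\leqslant(k'/K)\,e^w . $$
If $|z_\iota|>\epsilon/k'$, the nonnegative variable on the left exceeds $\cosh(2w)-1\geqslant e^{2w}/3$. By Markov's inequality and a sum over $\iota$, the second bound fails with probability at most $3k'e^{-w}\leqslant\delta/3$.

Fix draws that satisfy \eqref{z_bounds}. If $k'=K$, we are done by \eqref{z_id}, so assume $k'=k$. For a fixed unit vector $\xb$, the vector $\yb=\Vb\xb$ is uniform on the sphere. Write $\yb=\gb/\|\gb\|_2$ with $\gb\in\R^N$ standard Gaussian. The squared length $\|\gb\|_2^2$ has mean $N$ and is independent of $\yb$, so
$$ \xb^T\Eb\xb=\E\Big[\frac1\tau\sum_\iota z_\iota\|\gb_{(\K_\iota)}\|_2^2\ \Big|\ \yb\Big]. $$
Take $\theta=\pm4t/\epsilon$, so that $|\theta z_\iota|/\tau\leqslant1/8$. We have $-\frac12\log(1-2u)\leqslant u+2u^2$ for $|u|\leqslant1/8$. Together with Jensen's inequality and $\sum_\iota z_\iota=0$, this gives
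$$ \E\big[e^{\theta\xb^T\Eb\xb}\big]\leqslant\prod_\iota(1-2\theta z_\iota/\tau)^{-\tau/2}\leqslant e^{2\theta^2\|\zb\|_2^2/\tau}\leqslant e^t . $$
Hence $\Pr[|\xb^T\Eb\xb|>\epsilon/2]\leqslant2e^{-t}$. By (F5), $\|\Eb\|_2>\epsilon$ has conditional probability at most $2\cdot9^de^{-t}\leqslant\delta/3$.
\end{proof}

\begin{Rmk}
\label{haar_rmk}
In Proposition \ref{haar_prop}, $d+\log(1/\delta)$ cannot be replaced by $d$ for all $\delta$. Fix $C$ and $\delta$, and put $b=\sqrt{C\log(2/\delta)}$. Take $d=1$, $K=2$, $\epsilon=N^{-2}$ and $q=\lceil b^2/(\tau\epsilon^2)\rceil$. Then $\Eb=2z_1(\Bb_1-1)$, where $\Bb_1/2\sim\mathrm{Beta}(\tau/2,\tau/2)$. As $\tau\to\infty$, the independent variables $2\sqrt q\,z_1$ and $\sqrt\tau(\Bb_1-1)$ converge in law to standard Gaussians $g,g'$. The failure probability thus tends to $\Pr[|gg'|>b]\geqslant c_1^2e^{-2b}$. Whatever $C$ is, this exceeds $\delta$ when $\delta$ is small enough.
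\end{Rmk}

% - - - - - - - - - - - - - - -
\end{document}
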